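# Reusable Logs for Nonstationary Policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration log can serve as a benchmark only if its scores remain valid when each policy is designed after seeing the scores of earlier ones. We determine what this costs. Suppose that every action is logged with probability at least $1/M$ and that rewards have finite precision. We evaluate $k$ adaptively chosen nonstationary policies of horizon $T$ to accuracy $\alpha$, with confidence $1-\delta$, from $\tilde O(MT\ln(k/\delta)/\alpha^2)$ exploration events. Up to logarithmic factors that do not involve $k$, this many are needed even for policies fixed in advance. The price of adaptivity is paid entirely in contexts without actions or rewards, and we give nearly matching bounds on their number. In particular, at constant accuracy and with no data besides the log, the necessary and sufficient log length is $\tilde\Theta(MT+T\sqrt k)$, where the standard reduction needs order $MT\sqrt k$. The evaluator takes exponential time in general and polynomial time for stationary policies.

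## 1 Introduction

Each round of a contextual bandit problem has three steps:

1. A context $x$ is drawn from an unknown distribution $D(x)$.
2. A policy selects one of $K\ge2$ actions, $a$.
3. The policy observes a reward drawn from an unknown distribution $D(r|x,a)$ on a known finite set $\mathcal R\subset[0,1]$, with $|\mathcal R|\ge 2$.

A *nonstationary* policy $\pi(a|x,h)$ may depend on the history $h$ of earlier rounds, so any learning algorithm is an example. Its value is $V(\pi)=\mathbf E_\pi[\frac1T\sum_{t=1}^T r_t]$.

Dudík, Erhan, Langford and Li [3] study how to estimate such values from a log of past deployment. One of their aims is to give exploration learning the kind of benchmarks that supervised learning has. Their guarantees concern a policy chosen independently of the log. The users of a benchmark, however, look at a score, revise their algorithm and submit again.

We model this by an *analyst* who submits $\pi_1,\dots,\pi_k$ one at a time and receives an estimate after each. The analyst may know $D$, but learns about the data only through these estimates. An evaluator is *$(\alpha,\delta)$-accurate* if, for every $D$ and every analyst, all $k$ estimates are within $\alpha$ of the true values with probability at least $1-\delta$.

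The evaluator has two resources. *Exploration events* $(x,a,r,p)$ come from a possibly nonstationary logging policy that gives every action probability at least $1/M$ and records the probability $p$ of its choice. They are expensive, because they require trying actions on users. *Bare contexts* are independent draws from $D(x)$, which ordinary traffic supplies. We ask for three properties:

- *Validity under reuse.* No strategy of the analyst should cause overfitting.
- *No extra exploration.* Adaptively chosen policies should need about as many exploration events as fixed ones.
- *No model assumptions.* The policies, the reward function and the size of the context space should be unrestricted.

**Existing Methods.** Three lines of work bear on this problem.

- Doubly robust estimation [4], replay by rejection sampling [14], and their combination DR-ns [3] evaluate fixed policies. Replay uses about $MT$ events per trajectory, so $O(MT\ln(k/\delta)/\alpha^2)$ events suffice for $k$ policies chosen in advance.
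- Adaptive data analysis [5] treats *statistical queries*, which ask for means of $[0,1]$-valued functions. Let $N(k,\alpha,\delta)$ be the least sample size with which some mechanism answers $k$ adaptive queries $(\alpha,\delta)$-accurately for every distribution on a countable set. Then
$$\Omega(\sqrt k)\le N(k,\alpha,\delta)\le \sqrt k\,\alpha^{-2}\,\mathrm{polylog}\big(k/(\alpha\delta)\big).\tag{1.1}$$
The upper bound is from [1]. The lower bound holds for $\alpha,\delta$ below an absolute constant and is from [18], following [11]. The dependence on $\alpha$ is studied further in [15, 9]. Treating a batch of events as one data point (see [8, 2] for queries on batches) evaluates policies from $\tilde O(MT)\cdot N(k,\alpha,\delta)$ events, up to constants in $\alpha$ and $\delta$.
- One can answer from a model and use a holdout only to detect the model's mistakes [10, 6]. Models of labels can be learned from such corrections [7]. Closest to our setting, Huh [12] treats distributions that are dense with respect to a known prior, which includes labeled data with a known feature distribution. Logarithmic dependence on $k$ is due to this line of work. However, the holdout pays for the corrections. A model of a trajectory's rewards has a mistake bound of order $KT/\alpha^2$, and the usual analysis enlarges the holdout by the square root of this number.

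**Contributions.** We show that the costs of exploration and adaptivity add, and that they can be paid in different resources. Up to logarithmic factors in the sizes and accuracy parameters, it is sufficient (Theorem 2) and necessary (Theorem 3) to have
$$\frac{MT\ln(k/\delta)}{\alpha^2}\ \text{ exploration events}\qquad\text{and}\qquad T\cdot N(k,\alpha,\delta)\ \text{ contexts}.$$
The first quantity is the nonadaptive rate. The second involves neither the number of actions nor the exploration rate, and any bound on $N$ can be substituted into it.

The upper bound comes from a general theorem about reusing labeled data (Theorem 1). That theorem also makes *any* evaluator reusable while preserving its error guarantee (Corollary 2). Its proof rests on two ideas:

- The log is divided among a chain of models that correct each other at unequal rates. Corrections become geometrically rarer along the chain, and the last model is never corrected.
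- A sample that has been overfit can be repaired by choosing between pairs of its events and occasionally using a bare context with a guessed reward. The cost of the repair is proportional to the information leaked.

Sec. 2 presents the evaluator, Sec. 3 analyzes it, and Sec. 4 proves the lower bounds.

## 2 A Reusable Policy Evaluator

The evaluator works with IID events $z=(x,a,r)$ from a distribution $P$. Sec. 3.3 shows how to extract these from the log. A *score* is a function $f$ from sequences of $m$ events to $[v,1]$, where $v>0$. We write $Pf$ for its mean on $m$ IID events, and the task is to estimate $Pf$. The score of a policy will be a rescaled replay estimate.

There are levels $\ell=0,\dots,L$. Each level $\ell\ge1$ owns a separate collection $S_\ell$ of $g$ *blocks*. A block $s=(s_1,\dots,s_m)$ consists of $m$ pairs of events. A *template* $\xi$ is a random sequence of $m$ context–action pairs built from bare contexts.

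A block and a template define a distribution $\nu_{s,\xi}$ on sequences of $m$ events. Independently at each position $i$, it picks

- either event of the pair $s_i$, with probability $(1-\gamma)/2$ each, or
- the event $(\xi_i,r)$, with probability $\gamma/|\mathcal R|$ for each $r\in\mathcal R$.

Level 0 owns no events. We give it a single dummy block and use $\gamma=1$ there, so it guesses every reward.

Each level keeps a linear combination $F_\ell$ of past scores. Its prediction for a score $f$ is
$$p_\ell=\mathbf E_\xi\left[\frac1{|S_\ell|}\sum_{s\in S_\ell}\frac{\nu_{s,\xi}[f e^{F_\ell}]}{\nu_{s,\xi}[e^{F_\ell}]}\right]\in[v,1],\tag{2.1}$$
where $\nu[\cdot]$ denotes expectation. This is a statistical query about $\xi$. Each level answers it with its own statistical query mechanism, run on its own sample of templates.

---

**Algorithm 1** Chain$(S_0,\dots,S_L,\eta,\Gamma)$

1. $F_\ell\leftarrow0$ for all $\ell$.
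2. For each submitted score $f$:
   - (a) Every level estimates (2.1). Let $\hat p_\ell$ be the estimate, clipped to $[v,1]$ and rounded to the grid $\Gamma$.
   - (b) Let $\ell$ be the largest index in $\{1,\dots,L\}$ with $|\ln(\hat p_\ell/\hat p_{\ell-1})|>5\eta$, or $0$ if there is none.
   - (c) Output $\hat p_\ell$.
   - (d) If $\ell\ge1$, let $\sigma=\operatorname{sign}(\hat p_\ell-\hat p_{\ell-1})$ and set
$$F_{\ell-1}\leftarrow F_{\ell-1}+\sigma\eta f,\qquad F_\ell\leftarrow F_\ell-\sigma\eta f/2 .$$

---

When Step 2d is executed, we say that there is a *conflict at $\ell$*. The algorithm does not know which of the two levels is wrong, so it moves each toward the other, with the higher level taking half the step.

## 3 Analysis

We first analyze general scores and then specialize to policies.

### 3.1 Definitions and Notation

Contexts range over a countable set. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats.

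To save contexts, we allow several positions of a template to share one. Partition the $m$ positions into consecutive *groups*. A template is obtained by deleting the rewards from a random sequence $Z'$ in which every $Z'_i$ has law $P$ and different groups are independent. The deleted rewards appear only in the analysis.

A random sequence $Y$ is a *blend* if it can be defined together with $Z'$, a sequence $Z\sim P^m$, and a filtration $(\mathcal G_t)$ so that:

1. $Y_i\in\{Z_i,Z'_i\}$ for every $i$, and group $t$ of all three sequences is $\mathcal G_t$-measurable.
2. Given $\mathcal G_{t-1}$, group $t$ of $Z$ and group $t$ of $Z'$ each have their unconditional law.
3. Given $\mathcal G_{t-1}$, each single $Y_i$ in group $t$ has law $P$.

Both $Z$ and $Z'$ are blends. A score is *$\varepsilon$-robust* if $|\mathbf Ef(Y)-Pf|\le\varepsilon$ for every blend $Y$. When all groups are singletons, every blend is IID, so every score is $0$-robust.

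Fix $\alpha,v\in(0,1]$ and $\delta\in(0,1/2]$. Let $L$ be the least positive integer with
$$2^{L-1}>128L^2m\ln|\mathcal R|/(\alpha^2v),\tag{3.1}$$
so that $L=O(\ln(m|\mathcal R|/(\alpha v)))$. Set
$$\eta=\frac{\alpha}{8L},\qquad\varepsilon=\frac{\eta v}{32},\qquad\gamma=\frac{\eta^2v}{64m},\qquad c=\ln3+2\ln\frac{|\mathcal R|}{\gamma}.$$
Let $\Gamma\subset[v,1]$ have at most $2/(\eta v)$ points and come within $\eta v/2$ of every point of $[v,1]$. Finally, set
$$\Lambda=\ln\frac{12kL^2|\Gamma|}{\delta},\qquad g=\left\lceil\frac{128c\Lambda}{\eta^2v}\right\rceil .$$
Each level's mechanism is run with accuracy $\eta v/2$ and failure probability $\delta/(3L+3)$.

### 3.2 Accuracy under Reuse

**Theorem 1.** *Let an analyst submit $k$ adaptively chosen $\varepsilon$-robust scores. With probability at least $1-\delta$, every output of Algorithm 1 is within a factor $e^{\pm\alpha}$ of the corresponding $Pf$. The algorithm uses*
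$$2mgL=O\!\left(\frac{m\,L^3\,(L+\ln|\mathcal R|)\,(L+\ln(k/\delta))}{v\alpha^2}\right)$$
*events and $(L+1)\,N\big(k,\frac{\eta v}2,\frac{\delta}{3L+3}\big)$ templates.*

Given the lower levels, the analyst learns about $S_\ell$ only through conflicts at indices $\ell$ and above. The proof shows that the damage done by this information is smaller than the progress made by the same conflicts. Both are measured with the potentials
$$\Psi_\ell(F)=\frac1{|S_\ell|}\sum_{s\in S_\ell}\mathbf E_\xi\ln\nu_{s,\xi}[e^F].$$

We need two lemmas. The first is the repair property, proved in Appendix A. Its deviation term $4cu/g$ does not depend on the range of $F$.

**Lemma 1.** *Let $F=\sum_j\beta_jf_j$ be a fixed linear combination of $\varepsilon$-robust scores, and let $\ell\ge1$ and $u>0$. With probability at least $1-e^{-u}$ over $S_\ell$,*
$$\Psi_\ell(F)\ge PF-\varepsilon\sum_j|\beta_j|-2\gamma m-4cu/g .$$

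The second lemma extends this to the functions built by the algorithm, by counting transcripts as in [6]. Let $J_\ell$ be the total number of conflicts at indices $\ge\ell$.

**Lemma 2.** *With probability at least $1-\delta/3$, at the end of the run every $\ell\ge1$ satisfies*
$$\Psi_\ell(F_\ell)-PF_\ell\ge-\tfrac3{32}\eta^2vJ_\ell .$$

*Proof.* Fix $\ell$. Condition on the analyst's coins and on the blocks, templates and coins of all levels below $\ell$. For every conflict at an index $\ge\ell$, record the round, the index, the sign and the output. A record has at most $2kL|\Gamma|$ possible values.

The list of records determines all scores, outputs and updates. Indeed, in an unrecorded round, Steps 2b–2d can be carried out from $\hat p_0,\dots,\hat p_{\ell-1}$ alone. Each possible list of length $J$ therefore defines a candidate for $F_\ell$ that does not depend on $S_\ell$ and has $\sum_j|\beta_j|\le\eta J$.

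If $J=0$, the candidate is zero and the claim holds. If $J\ge1$, apply Lemma 1 with $u=J\Lambda$. Each of its three error terms is then at most $\eta^2vJ/32$. Summed over lists, the failure probability is at most
$$\sum_{J\ge1}\big(2kL|\Gamma|e^{-\Lambda}\big)^J=\sum_{J\ge1}\Big(\frac{\delta}{6L}\Big)^J\le\frac{\delta}{3L}.$$
A union bound over $\ell$ completes the proof. □

*Proof of Theorem 1.* The queries sent to each mechanism depend on its sample only through its earlier answers. So with probability at least $1-\delta/3$, all estimates satisfy $|\hat p_\ell-p_\ell|\le\eta v$, and hence $|\ln(\hat p_\ell/p_\ell)|\le\eta$. Assume this and the conclusion of Lemma 2.

*Every conflict makes progress.* Let $\Phi=\sum_{\ell=0}^L2^\ell\Psi_\ell(F_\ell)$, which is initially zero. Since $e^{\beta f}\le1+(e^\beta-1)f$ for every real $\beta$,
$$\Psi_\ell(F_\ell+\beta f)-\Psi_\ell(F_\ell)\le(e^\beta-1)p_\ell .$$
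Consider a conflict at $\ell$, and let $p_-$ and $p_+$ be the smaller and larger of $p_{\ell-1},p_\ell$. They are ordered as their estimates are, and $p_+\ge e^{3\eta}p_-$. For either sign $\sigma$, the change in $\Phi$ is at most
$$\begin{aligned}
2^{\ell-1}\big[(e^{\sigma\eta}-1)p_{\ell-1}+2(e^{-\sigma\eta/2}-1)p_\ell\big]
&\le2^{\ell-1}\eta\,\big(e^\eta p_--e^{-\eta}p_+\big)\\
&\le-2^{\ell-1}\eta\,(e^{2\eta}-e^\eta)\,p_-\\
&\le-2^{\ell-1}\eta^2v .
\end{aligned}$$
Give a conflict at $\ell$ the weight $2^{\ell-1}$, and let $A$ be the total weight of all conflicts. At the end of the run,
$$\Phi\le-\eta^2vA.\tag{3.2}$$

*Total progress is bounded.* Step 2d preserves the identity $\sum_\ell2^\ell F_\ell=0$. Therefore
$$\Phi=\sum_{\ell=0}^L2^\ell\big(\Psi_\ell(F_\ell)-PF_\ell\big).$$
Level 0 gives probability $|\mathcal R|^{-m}$ to the deleted rewards of its template. Since $Z'$ is a blend and there are at most $A$ conflicts,
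$$\Psi_0(F_0)\ge\mathbf EF_0(Z')-m\ln|\mathcal R|\ge PF_0-\varepsilon\eta A-m\ln|\mathcal R| .$$
For the other levels we use Lemma 2 and the inequality $\sum_{\ell\ge1}2^\ell J_\ell\le4A$. Together these give
$$\Phi\ge-m\ln|\mathcal R|-\tfrac{13}{32}\eta^2vA .$$
Comparing with (3.2) and using (3.1),
$$A\le2m\ln|\mathcal R|/(\eta^2v)<2^{L-1}.$$
Hence there is no conflict at $L$, and $F_L$ stays zero.

*The last level is accurate.* Consider a second run, with the same randomness, in which Step 2b ignores the index $L$. Its $k$ scores are independent of $S_L$. On the events assumed above, they equal the scores of the actual run.

Fix one of these scores. With $F_L=0$, the prediction $p_L$ is an average of $g$ IID variables in $[v,1]$. Their mean $\bar p$ is within $\gamma m$ of $Pf$, because a sequence drawn from $\nu_{s,\xi}$ for a random block is IID whenever it avoids the template. Thus $|\ln(\bar p/Pf)|\le\eta$. By the Chernoff bound, $|\ln(p_L/\bar p)|\le\eta$ except with probability $2e^{-gv\eta^2/12}\le2e^{-\Lambda}$. This holds for all $k$ scores except with probability $\delta/3$.

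Finally, the output $\hat p_\ell$ has no conflict above it, so $|\ln(\hat p_\ell/\hat p_L)|\le5\eta L$. Therefore $|\ln(\hat p_\ell/Pf)|\le5\eta L+3\eta\le\alpha$. □

### 3.3 Nonstationary Policies

We can now state the main result.

**Theorem 2.** *Let $\lambda=\ln(KT|\mathcal R|/\alpha)$. For an absolute constant $C$, there is an $(\alpha,\delta)$-accurate evaluator of $k$ adaptively chosen nonstationary policies that uses at most*
$$\frac{C\,MT\,\lambda^5\,(\lambda+\ln(k/\delta))}{\alpha^2}\ \text{ exploration events}$$
*and $C\lambda T\cdot N\big(k,\frac{\alpha}{C\lambda},\frac{\delta}{C\lambda}\big)$ bare contexts.*

Ordinary replay with singleton groups would give the first bound, but would spend $KT$ contexts on each template. To remove the factor $K$, we use a form of replay that is almost linear in the events of a group.

Let $P$ be the law of an event whose action is uniform. For an integer $b\ge1$, use $4T$ groups of $Kb$ positions, so $m=4KTb$. Each group of a template consists of *one* context, repeated with $Kb$ independent uniform actions. A template then costs $4T$ contexts.

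To replay $\pi$, start with an empty history $h$ and process the groups in order. Within a group, put $w_i=\pi(a_i|x_i,h)$ and $W=\sum_iw_i$. Select event $i$ with probability $w_i/\max\{4b,W\}$ and append it to $h$. With the remaining probability, select nothing. Return the average reward as soon as $h$ has length $T$, and return $0$ if it never does. Let $u_\pi\in[0,1]$ be the expected return as a function of the $m$ events.

Put $\kappa=\mathbf P[\mathrm{Bin}(4T,1/4)\ge T]$. An integer mean of a binomial distribution is also its median [13], so $\kappa\ge1/2$. The next lemma is proved in Appendix B.

**Lemma 3.** *For every policy $\pi$ and every blend $Y$, $\;|\mathbf Eu_\pi(Y)-\kappa V(\pi)|\le4Te^{-b/4}$.*

*Proof of Theorem 2.* Keep each logged event $(x,a,r,p)$ with probability $1/(Mp)$. Given the past, the probability that the next event is kept and equals $(x,a,r)$ is $D(x)D(r|x,a)/M$. So events are kept independently with probability $K/M$, and the kept events are IID from $P$. A log of length $\lceil2Mn/K\rceil$ yields $n$ of them except with probability $e^{-n/4}$.

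Apply Theorem 1 to the scores $f_\pi=(1+u_\pi)/2$, with $v=1/2$, accuracy $\alpha/8$ and failure probability $\delta/2$. Take $b=\lceil C_0\lambda\rceil$ for a large absolute constant $C_0$. Then $L=O(\lambda+\ln b)$ and
$$4Te^{-b/4}\le\alpha/(4096L)=\varepsilon .$$
By Lemma 3, each $f_\pi$ is $\varepsilon$-robust, and $Pf_\pi$ is within $\alpha/8$ of $(1+\kappa V(\pi))/2$.

An output $\hat p$ and its target $Pf_\pi$ both lie in $(0,1]$, so $|\hat p-Pf_\pi|\le|\ln(\hat p/Pf_\pi)|\le\alpha/8$. Hence $(2\hat p-1)/\kappa$ is within $\alpha$ of $V(\pi)$. The stated sizes follow from Theorem 1 with $n=2mgL$, and this $n$ satisfies $e^{-n/4}\le\delta/2$. □

If no separate contexts are available, they can be taken from an initial segment of the log. The events kept afterwards are independent of that segment, and the required log length is the sum of the two bounds.

### 3.4 Stationary Policies and Other Evaluators

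In this subsection, groups are singletons and contexts can be sampled freely. The notation $\tilde O$ hides no factors that depend on $k$ or $\delta$.

Computing (2.1) involves sums with $(2+|\mathcal R|)^m$ terms. For stationary policies we can take $m=1$.

**Corollary 1.** *For arbitrary rewards in $[0,1]$, $k$ adaptively chosen stationary policies can be evaluated $(\alpha,\delta)$-accurately from $\tilde O(M\ln(k/\delta)/\alpha^2)$ exploration events. Each evaluation takes $\mathrm{poly}(K,1/\alpha,\ln(k/\delta))$ time, contexts and calls to submitted policies.*

*Proof.* Thin the log as above and replace each reward by a Bernoulli variable with the same mean. Use $m=1$, $v=1/(K+1)$ and
$$f_\pi(x,a,r)=\frac{1+K\pi(a|x)r}{K+1},\qquad\text{so that}\qquad Pf_\pi=\frac{1+V(\pi)}{K+1}.$$
Apply Theorem 1 with accuracy $\alpha/4$ and report $(K+1)\hat p-1$. The error is at most $2(e^{\alpha/4}-1)\le\alpha$. Each level can answer its statistical queries by averaging over fresh templates. Each $\nu_{s,\xi}$ has at most four outcomes. On the event of success, each $F_\ell$ has fewer than $2^L=\mathrm{poly}(K/\alpha)$ terms, and we may abort otherwise. □

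An evaluator such as DR-ns can do much better than the worst case, for instance when its reward estimator is good. Any such advantage survives reuse.

**Corollary 2.** *Suppose the logging policy is stationary and known. Let $\mathcal E$ be any estimator that uses $m$ events and outputs one of $2^B$ given numbers. Suppose that for each fixed $\pi$, its output lies in an interval $I(\pi)$ with probability at least $3/4$. The intervals may be unknown and may depend on $D$. Then $\tilde O(m\ln(kB/\delta))$ events suffice to output a point of $I(\pi)$ for all of $k$ adaptively chosen policies, with probability at least $1-\delta$.*

*Proof.* We search for an approximate median, as in [8]. Let $P$ be the law of a logged event, and draw templates by running the logging policy on bare contexts. Apply Theorem 1 with accuracy $1/10$ to scores of the form $(1+\mathbf P[\mathcal E\le t\mid\text{events}])/2$. This estimates the distribution function of $\mathcal E$ at $t$ to within $1/5$.

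A binary search with $B$ scores finds a value $t$ whose estimate is at least $1/2$, while that of its predecessor, if any, is below $1/2$. Then $\mathbf P[\mathcal E\le t]$ and $\mathbf P[\mathcal E\ge t]$ are both at least $3/10$, which forces $t\in I(\pi)$. □

## 4 Lower Bounds

Neither resource in Theorem 2 can be substantially reduced, even with binary rewards and unlimited computation.

**Theorem 3.** *Let $M\ge K\ge2$, $\alpha\le1/64$ and $\delta\le1/8$. Consider any $(\alpha,\delta)$-accurate evaluator of $k$ policies of horizon $T$.*

*(a) It needs $\Omega(MT\ln(k/\delta)/\alpha^2)$ exploration events, even if it knows $D(x)$ and the policies are fixed in advance.*

*(b) It needs at least $\frac T2\big(N(k,3\alpha,2\delta)-\ln(1/\delta)\big)$ contexts, counting those in the log, even if it knows the reward function.*

*Proof of (a).* Let $T_0$ be the largest odd integer not exceeding $\max\{1,T/2\}$, so $T_0\ge T/5$. Put $\Delta=16\alpha/\sqrt{T_0}$. Contexts are uniform on $\{\pm1\}^k$. Action 1 has a Bernoulli reward whose mean is $1/2$ in environment 0 and $1/2+\Delta x_i$ in environment $i\in\{1,\dots,k\}$. All other actions pay 0. The logger plays action 1 with probability $1/M$ and is otherwise uniform over the remaining actions.

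If $T=1$, policy $\pi_j$ plays action 1 exactly when $x_j=1$. Its value is higher by $\Delta/2>2\alpha$ in environment $j$ than in every other environment.

If $T\ge2$, policy $\pi_j$ plays action 1 for $T_0$ rounds and takes the majority of the signs $(2r-1)x_j$. It keeps playing action 1 if the majority is positive, and switches to action 2 otherwise. The signs are positive with probability $1/2+\Delta$ in environment $j$, and are fair elsewhere. Write $T_0=2q+1$. As a function of the bias $y\in[0,\Delta]$, the probability of a positive majority has derivative
$$T_0\binom{2q}{q}4^{-q}(1-4y^2)^q\ge\frac{T_0}{\sqrt{2T_0}}\cdot\frac78\ge0.6\sqrt{T_0}.$$
So the value of $\pi_j$ is higher in environment $j$ by at least $\frac14\cdot0.6\,\Delta\sqrt{T_0}>2\alpha$.

In both cases, accurate estimates identify the environment. In environment 0, some $i\ge1$ is identified with probability at most $\delta/k$. In environment $i$, it is identified with probability at least $1-\delta$. One event contributes at most $4\Delta^2/M$ to the relative entropy of environment $i$ from environment 0. By data processing, a log of $n$ events satisfies
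$$4n\Delta^2/M\ge(1-\delta)\ln(k/\delta)-\ln2\ge\tfrac12\ln(k/\delta).\qquad\square$$

*Proof of (b).* We use the evaluator to answer statistical queries about a distribution $D'$. Let a context be a draw from $D'$ with probability $1/T$, and a blank symbol otherwise. Action 1 pays 1 and all other actions pay 0.

Given a query $\phi$, consider the policy that plays action 2 until it sees a non-blank context $x$. From that round on, it plays action 1 with probability $\phi(x)$. Its value is $\kappa'\,\mathbf E_{D'}\phi$, where
$$\kappa'=\frac1T\sum_{t=1}^T\big(1-(1-1/T)^t\big)\ge\int_0^1(1-e^{-y})\,dy=1/e .$$
Dividing the estimate by $\kappa'$ answers $\phi$ to within $3\alpha$.

Simulating $n$ contexts takes $\mathrm{Bin}(n,1/T)$ draws from $D'$. By the Chernoff bound, this exceeds $2n/T+\ln(1/\delta)$ with probability at most $\delta$. Hence $N(k,3\alpha,2\delta)\le2n/T+\ln(1/\delta)$. □

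Fix sufficiently small constants $\alpha$ and $\delta$. By Theorems 2 and 3 and (1.1), the log length needed without any other data is $MT+T\sqrt k$, up to factors polylogarithmic in $K$, $T$, $|\mathcal R|$ and $k$.

Some limit on the precision of rewards is necessary. Without one, let the context be constant, let action 2 pay 1, and let action 1 pay a number in $[0,\alpha]$ that encodes a draw $x\sim D'$. Take $T=2$. A policy that first plays action 1, and then plays action 2 with probability $\phi(x)$, has value within $\alpha$ of $\mathbf E_{D'}\phi/2$. So $N(k,4\alpha,\delta)$ exploration events would be required.

## 5 Conclusion and Future Work

Up to logarithmic factors, the exploration needed to score a fixed list of learning algorithms also suffices when the list is chosen adaptively. The remaining cost of reuse falls on bare contexts, and we have bounded it from both sides.

For nonstationary policies the result is information-theoretic. The evaluator takes time exponential in $KT$, and its constants are too large for practice. The main open question is whether the rates of Theorem 2 can be achieved in polynomial time. It is also open how many of the logarithmic factors are necessary.

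## A Proof of Lemma 1

We repair one pair first. We then combine the positions by a sequential coupling and the chain rule, following Marton's method [16].

A *selection rule* $\rho$ assigns to each pair $(z^1,z^2)$ probabilities $(\rho_1,\rho_2,\rho_\perp)$ of returning the first event, the second event, or nothing. Its cost on that pair is
$$\mathrm{cost}(\rho)=(1-\rho_\perp)\ln2+c\rho_\perp-H(\rho).$$

**Lemma 4.** *Let $Q$ be a law on pairs with $\mathrm{KL}(Q\|P^2)<\infty$. There is a selection rule that, on a pair drawn from $Q$, returns each event $z$ with probability at most $P(z)$ and satisfies $\mathbf E_Q\,\mathrm{cost}(\rho)\le4c\,\mathrm{KL}(Q\|P^2)$.*

*Proof.* For a bounded function $U\le0$ on events, define
$$\mathcal L(\rho,U)=\mathbf E_Q\big[\rho_1U(z^1)+\rho_2U(z^2)-\mathrm{cost}(\rho)\big]-\mathbf E_PU .$$
Put $X=\max\{U,-c\}$ and
$$G(z^1,z^2)=\ln\big(\tfrac12e^{X(z^1)}+\tfrac12e^{X(z^2)}\big)-\mathbf E_PX .$$
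We maximize over $\rho$ separately for each pair. Since $e^X\le e^U+e^{-c}$ and $U\le X$,
$$\max_\rho\mathcal L(\rho,U)=\mathbf E_Q\ln\big(\tfrac12e^{U(z^1)}+\tfrac12e^{U(z^2)}+e^{-c}\big)-\mathbf E_PU\ge\mathbf E_QG .$$

The value $G$ lies between $X(z^1)-\mathbf E_PX$ and $X(z^2)-\mathbf E_PX$. So $|G|\le c$ and $\mathbf E_{P^2}G^2\le2\operatorname{Var}_PX$. The ratio $\ln\cosh(y)/y^2$ decreases in $|y|$, and $c\ge3$ gives $\ln\cosh(c/2)\ge c/4$. Hence
$$\mathbf E_{P^2}G=\mathbf E_{P^2}\ln\cosh\frac{X(z^1)-X(z^2)}2\ge\frac{2\operatorname{Var}_PX}{4c}\ge\frac{\mathbf E_{P^2}G^2}{4c}.$$
Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain $\mathbf E_{P^2}e^{-G/(4c)}\le1$. The variational inequality for relative entropy then gives $\mathbf E_QG\ge-4c\,\mathrm{KL}(Q\|P^2)$.

Selection rules form a convex set that is compact in the product topology. The function $\mathcal L$ is concave in $\rho$, and continuous in $\rho$ by dominated convergence. It is affine and continuous in $U$, which ranges over a convex set. Under these conditions Sion's theorem [17] gives $\max_\rho\inf_U\mathcal L=\inf_U\max_\rho\mathcal L$. So a single rule satisfies $\mathcal L(\rho,U)\ge-4c\,\mathrm{KL}(Q\|P^2)$ for all $U$.

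Taking $U=0$ gives the bound on its cost. Taking $U=-y\mathbf 1_{\{z\}}$ with $y\to\infty$ shows that it returns $z$ with probability at most $P(z)$. □

*Proof of Lemma 1.* Let
$$\psi(s)=\mathbf E_\xi\ln\nu_{s,\xi}[e^F],\qquad \psi_0=PF-\varepsilon\sum_j|\beta_j|-2\gamma m .$$
Let $Q$ be the law on blocks whose density with respect to $P^{2m}$ is proportional to $e^{-\psi/(4c)}$. It suffices to show that
$$\mathbf E_Q\psi\ge\psi_0-4c\,\mathrm{KL}(Q\|P^{2m}).\tag{A.1}$$
Indeed, for this $Q$, (A.1) is equivalent to $\mathbf E_{P^{2m}}e^{-\psi/(4c)}\le e^{-\psi_0/(4c)}$. Markov's inequality, applied to the product over $g$ independent blocks, then gives the lemma.

*The coupling.* Draw $s\sim Q$ and, independently, $Z'$ with its template $\xi$. Let $Q_i$ be the law of $s_i$ given $s_{<i}$. It has bounded density because $\psi$ is bounded. Let $\rho^i$ be the rule that Lemma 4 provides for $Q_i$. Write $(1-d_i(z))P(z)$ for the probability that it returns $z$, where $d_i(z)\in[0,1]$. It returns nothing with probability $q_i=\mathbf E_Pd_i$. At each position, using independent coins, apply $\rho^i$ to $s_i$ and proceed as follows:

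- If it returns an event, call that event $Z_i$. Set $Y_i=Z'_i$ with probability $d_i(Z'_i)$, and $Y_i=Z_i$ otherwise.
- If it returns nothing, draw $Z_i$ from the law $d_iP/q_i$ and set $Y_i=Z'_i$.

*$Y$ is a blend.* Let $\mathcal G_t$ be generated by all variables and coins in the first $t$ groups. Given everything at earlier positions, $Z_i$ has law $P$. Group $t$ of $Z'$ is independent of $(s,\mathcal G_{t-1})$. This gives the first two conditions. For the third, fix $i$ in group $t$ and condition on $\mathcal G_{t-1}$ and $s_{<i}$. Then $s_i\sim Q_i$ and $Z'_i\sim P$ are independent, so $Y_i=z$ has probability
$$q_iP(z)+(1-q_i)\,d_i(z)P(z)+(1-q_i)(1-d_i(z))P(z)=P(z).$$
By robustness, $\mathbf EF(Y)\ge PF-\varepsilon\sum_j|\beta_j|$.

*The cost.* Let $C_i\in\{1,2,\perp\}$ record whether $Y_i$ was taken from the first event of $s_i$, the second event, or $Z'_i$. In the definition of $\nu_{s,\xi}$, this option has weight $\omega_i=(1-\gamma)/2$ in the first two cases and $\omega_i=\gamma/|\mathcal R|$ in the third. Given $(s,Z')$, the $C_i$ are independent and determine $Y$. Let $H_i$ be the entropy of the conditional law of $C_i$. Keeping only these options and applying Jensen's inequality,
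$$\ln\nu_{s,\xi}[e^F]\ge\mathbf E\Big[F(Y)+\sum_i\ln\omega_i\ \Big|\ s,Z'\Big]+\sum_iH_i .\tag{A.2}$$

Now take expectations given $s_{<i}$. We have $C_i\ne\perp$ with probability $(1-q_i)^2$, so
$$\mathbf E\ln\omega_i\ge-2\gamma-(1-q_i)\ln2-2q_i\ln(|\mathcal R|/\gamma).$$
Given $(s,Z')$, the law of $C_i$ is a mixture of $\rho^i(s_i)$ and a point mass, with weight $d_i(Z'_i)$ on the point mass. Concavity of entropy gives $\mathbf EH_i\ge\mathbf EH(\rho^i)-q_i\ln3$. By the definition of $c$ and Lemma 4,
$$\mathbf E[\ln\omega_i+H_i]\ge-2\gamma-\mathbf E\,\mathrm{cost}(\rho^i)\ge-2\gamma-4c\,\mathrm{KL}(Q_i\|P^2).$$
Take the full expectation of (A.2) and use the chain rule $\sum_i\mathbf E\,\mathrm{KL}(Q_i\|P^2)=\mathrm{KL}(Q\|P^{2m})$. This proves (A.1). □

## B Proof of Lemma 3

Consider an ideal process with $4T$ stages. At each stage, independently with probability $1/4$, it extends the history by one true round of $\pi$. It returns the same function of the history as replay does, so its expected return is $\kappa V(\pi)$.

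Now replay $\pi$ on a blend $Y$. Condition on $\mathcal G_{t-1}$ and on the earlier coins of replay, which together fix the current history $h$. Suppose that $h$ is shorter than $T$. Each $Y_i$ in group $t$ has law $P$, so $z=(x,a,r)$ is appended with probability at most
$$\frac{Kb\,P(z)\,\pi(a|x,h)}{4b}=\tfrac14D(x)\,\pi(a|x,h)\,D(r|x,a).$$
This is the probability that the ideal process appends $z$. The total shortfall, and hence the total variation distance between the two transitions, is $\mathbf E\big(W/(4b)-1\big)_+$.

Let $W_1$ and $W_2$ be the sums of the weights $\pi(a_i|x_i,h)$ over group $t$ of $Z$ and of $Z'$, respectively. Then $W\le W_1+W_2$. Each of $W_1,W_2$ is a sum of $Kb$ independent variables in $[0,1]$ with mean $1/K$, where for $W_2$ we first condition on the shared context. Therefore, for $j=1,2$,
$$\mathbf E(W_j-2b)_+\le\mathbf Ee^{W_j-2b}\le e^{(e-3)b}\le e^{-b/4}.$$
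The shortfall is thus at most $2e^{-b/4}/(4b)\le e^{-b/4}$. Coupling the two processes stage by stage, they differ with probability at most $4Te^{-b/4}$. Both returns lie in $[0,1]$, and the lemma follows. □
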